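# The cost of fair games: sharp asymptotics for match-making in large populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Match-making is a targeting problem with unknown targets: a game master pairs players, sees only who wins, and wants every game to be even. We find the optimal expected total squared mismatch, to first order, in a Bayesian model with i.i.d. players and a regular link function, such as the logistic or probit link. Suppose that $M$ players each play once in each of $T$ rounds, with games scheduled one at a time. Outcomes follow the multidimensional Elo model, whose $2m+1$ parameters per player are drawn from a bounded density with bounded support. The optimal cost is then within a factor $1\pm\varepsilon$ of $(m+1)J^{-1}M\log T$, where $J$ is the Fisher information of an even game. This holds when $T$ is large and $M$ exceeds a power of $T$ that depends on $\varepsilon$ and the model. The factor $m+1$ is half the rank of the game. For $m\ge1$, we also show that a first-order optimal policy cannot estimate players' advantages at the parametric rate. For $m=0$, the condition $M\ge T\log T$ suffices, normal priors are allowed, and pairing the nearest posterior means is first-order optimal, even when contestants arrive at random.

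## 1 Introduction

In many optimal learning problems, the decision-maker wants performance to match a target, not to be as large as possible. Ryzhov (2018) introduced this problem class under the name *targeting and selection* (T&S). Its first motivating example is online gaming, where a server must give each player an opponent of equal strength (Herbrich et al., 2006; Ryzhov et al., 2011).

That example lies outside the theory developed for T&S. The target is another unknown player, the observations are binary, and every game counts toward the objective. Ryzhov (2018) therefore studies it numerically, and finds that myopic policies, which fail in basic T&S, do surprisingly well. This raises three questions:

1. **The cost of learning.** How much mismatch must players endure under the best possible policy?
2. **The need for exploration.** Should the game master schedule games that are expected to be uneven, in order to learn faster?
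3. **Intransitive games.** When strength also depends on playing style, how much must be learned about each player?

This paper answers these questions, to first order, for large populations of i.i.d. players. We use the multidimensional Elo model of Balduzzi et al. (2018). Each player has a skill and $2m$ style parameters, and the matrix of pairwise advantages has rank $2m+2$. In a league of $M$ players and $T$ rounds, we show that the optimal total squared mismatch is approximately

$$\frac{m+1}{J}\,M\log T,\tag{1}$$

where $J$ is the Fisher information of an even game.

Two natural guesses for the factor in (1) are wrong. Fairness imposes one equation per pair, which suggests a factor $1/2$. However, a fixed pair cannot become fairer, so players must keep changing opponents. Learning every parameter suggests a factor $2m+1$. However, when $m\ge1$, a good schedule avoids learning some of the parameters accurately. Our upper and lower bounds meet at $m+1$ because both use the same determinant inequality.

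The closest classical result is due to Lai & Robbins (1979), who show that a single unknown root can be tracked at a squared-error cost proportional to $\log T$. Guo (1995) proves a logarithm law for self-tuning regulators whose constant is the number of parameters. Our treatment of $m=0$ is in this tradition. Our use of mutual information to account for cost is related to Russo & Van Roy (2016).

The literature on matching with unknown types has other objectives. Johari et al. (2018) and Eichhorn et al. (2022) study team formation with binary types. Sentenac et al. (2021) and Tang et al. (2026) maximize rewards with low-rank structure. Yan et al. (2022) use our model to schedule games, but seek the strongest player. Other work analyzes particular rating rules: Chen & Ryzhov (2020) study the consistency of approximate Bayesian updating, and a recent preprint (arXiv:2612.36369) studies Elo under rating-based matching. We are not aware of an earlier characterization of the optimal cumulative mismatch, even for $m=0$.

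We make four contributions, all for large $T$ and under Assumptions 2.1–2.2 below. 1) We prove that no league policy improves on (1) to first order, for any population size. 2) For bounded types, we construct a policy that comes within a factor $1+\varepsilon$ of (1) when $M$ exceeds a power of $T$ depending on $\varepsilon$. 3) For $m=0$ and $M\ge T\log T$, we show that pairing the nearest posterior means is first-order optimal. This covers the protocol of Ryzhov (2018) with a common normal prior. 4) For $m\ge1$ and $M\geq T$, we prove that accurate ratings conflict with fair games: estimation at the parametric rate raises the factor in (1) to at least $2m+1$.

Section 2 gives the model and relates mismatch to information. Section 3 develops the policies. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Match-making as a targeting problem

Section 2.1 states the model. Section 2.2 shows that mismatch is essentially proportional to the information acquired, provided that games look fair in advance. Section 2.3 gives the determinant inequality.

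### 2.1 Learning model

Player $x\in\{1,\dots,M\}$ has an unknown type $\xi_x=(\mu_x,p_x,q_x)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. The *advantage* of $x$ over $y$ is

$$d_{xy}=\mu_x-\mu_y+p_x^\top q_y-q_x^\top p_y .$$

Given the types and the past, $x$ beats $y$ with probability $F(d_{xy})$. The case $m=0$ is the usual transitive model.

**Assumption 2.1.** The link $F:\mathbb R\to(0,1)$ is twice continuously differentiable, with $F'>0$ and $F(-z)=1-F(z)$. The function $(\log F)''$ is bounded and nonpositive. The Fisher information $(F')^2/(F(1-F))$ is largest at zero, where it equals $J=4F'(0)^2$.

This holds for the logistic link, with $J=1/4$. It also holds for the link $F(z)=\Phi(z/(\sqrt2\lambda))$ used by Ryzhov (2018), with $J=1/(\pi\lambda^2)$; see the Appendix.

**Assumption 2.2.** The types are i.i.d. with a known density $g$. Either (a) $g$ is bounded and has bounded support, or (b) $m=0$ and $g$ is normal.

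Throughout, $C$ denotes a constant depending only on $m,F,g$, and subscripts show further dependence. In both cases of Assumption 2.2, we have $g\le C\gamma$ for some centred normal density $\gamma$ with i.i.d. coordinates.

Games are scheduled one at a time, by a possibly randomized policy that sees all earlier pairs and outcomes. We consider two protocols.

- **League.** The number $M$ is even. In each of $T$ rounds, every player plays exactly once. The policy chooses each pair from among the players who have not yet played in the round.
- **On demand.** There are $MT$ games. For each game, a contestant is drawn uniformly and independently, and the policy chooses any other player as the opponent. A *round* here means a block of $M$ consecutive games.

Let $\mathcal F^n$ be generated by the first $n$ games and the pair chosen for the next one. Let $\mathbb E^n$ denote expectation given $\mathcal F^n$, and let $d^n$ be the advantage in that next game. We define the *cost* $L$, the *anticipated cost* $B$, and the *information* $\mathcal I$ by

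$$L=\mathbb E\sum_n (d^n)^2,\qquad B=\mathbb E\sum_n(\mathbb E^nd^n)^2,\qquad \mathcal I=I(\xi;H).$$

Here $H$ is the complete history of pairs and outcomes, and $I$ denotes mutual information. The objective is to minimize $L$.

### 2.2 Connection to mutual information

Write $\mathrm{kl}$ for the Bernoulli relative entropy. The choice of a pair carries no information about $\xi$ beyond the past, so the chain rule gives

$$\mathcal I=\sum_n\mathbb E\,\mathcal I^n,\qquad \mathcal I^n=\mathbb E^n\,\mathrm{kl}\big(F(d^n),\mathbb E^nF(d^n)\big).$$

**Proposition 2.1.** For any policy in either protocol:

(i) $L\ge \frac2J\mathcal I$.

(ii) For every $\varepsilon>0$, we have $L\le(1+\varepsilon)\frac2J\mathcal I+C_\varepsilon(B+M)$.

**Proof:** Write $F=(1+\sin\psi)/2$ with $|\psi|<\pi/2$. Then $(\psi')^2$ is the Fisher information, so $\psi(z)^2\le Jz^2$. For $\psi\ge0$, the derivative of $\mathrm{kl}(F,1/2)$ with respect to $\psi$ is

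$$\cos\psi\cdot\operatorname{arsinh}(\tan\psi)\le\sin\psi\le\psi .$$

By symmetry, $\mathrm{kl}(F(z),1/2)\le Jz^2/2$ for all $z$. Since $\mathcal I^n\le\mathbb E^n\mathrm{kl}(F(d^n),1/2)$, part (i) follows. Part (ii) is proved in the Appendix. □

Thus, it is enough to schedule games that look fair while *learning as little as possible*. To bound what is learned, note that $d_{xy}$ is affine in $\xi_x$, with gradient $a_y=(1,q_y,-p_y)$. The log-determinant bound below adapts an argument of Kakade & Ng (2004).

**Proposition 2.2.** For any policy in either protocol:

(i) If $y_1(x),y_2(x),\dots$ are the successive opponents of $x$, then

$$\mathcal I\le\frac12\sum_x\mathbb E\log\det\Big(\mathrm{Id}+\sum_ta_{y_t(x)}a_{y_t(x)}^\top\Big)+CM.\tag{2}$$

In particular,

$$\mathcal I\le(m+\tfrac12)M\log T+CM.\tag{3}$$

(ii) Fix $x$, $n$, $h>0$ and $t\ge1$. Let the player $y\ne x$ and the event $\mathcal E$ be determined by the first $n$ games. Suppose that, on $\mathcal E$, player $x$ takes part in at most $t$ of them. Then $P(\mathcal E,\ |d_{xy}|\le h)\le Ch\sqrt t$.

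**Proof:** Suppose that a positive probability density $f$ satisfies $-\nabla^2\log f\preceq A$ for a constant positive definite matrix $A$. For any $z$, with $s=\nabla\log f(z)$,

$$1\ge f(z)\int e^{s^\top w-w^\top Aw/2}\,dw\ge f(z)\det(A/2\pi)^{-1/2}.\tag{4}$$

Let $P_x$ be the law obtained by replacing the prior of $x$ with $\gamma$, keeping the policy fixed. Then $P\le CP_x$. As a function of $\xi_x$, the likelihood of a history is proportional to $\prod_tF(\pm d_{x,y_t(x)})$. Under $P_x$, the density $f$ of $\xi_x$ given $H$ and the other types $\xi_{-x}$ therefore satisfies

$$-\nabla^2\log f\preceq C\Big(\mathrm{Id}+\sum_ta_{y_t(x)}a_{y_t(x)}^\top\Big).$$

Independence of the types gives $\mathcal I\le\sum_xI(\xi_x;H\mid\xi_{-x})$. Nonnegativity of relative entropy and Bayes' rule give

$$I(\xi_x;H\mid\xi_{-x})\le\mathbb E\log\frac{P(H\mid\xi)}{P_x(H\mid\xi_{-x})}=\mathbb E\log\frac{f(\xi_x)}{\gamma(\xi_x)} .$$

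Now (2) follows from (4) and $\mathbb E|\xi_x|^2\le C$. The vectors $a_y$ are bounded, and the average player has at most $2T$ games, so Jensen's inequality yields (3).

For (ii), work under $P_x$ and condition on the first $n$ games, $\xi_{-x}$, $p_x$ and $q_x$. On $\mathcal E$, the density of $\mu_x$ is at most $C\sqrt t$ by (4). Under this conditioning, $d_{xy}-\mu_x$ is constant. The claim follows from $P\le CP_x$. □

### 2.3 A determinant inequality

Put $r=m+1$, and define

$$u_x=(\mu_x,p_x,1,q_x)\in\mathbb R^{2r},\qquad\Omega=\begin{pmatrix}0&\mathrm{Id}_r\\-\mathrm{Id}_r&0\end{pmatrix}.$$

Then $d_{xy}=u_x^\top\Omega u_y$. The matrix of advantages is skew-symmetric, and has rank $2r$ almost surely when $M\ge 2r$.

**Lemma 2.1.** For positive semidefinite $2r\times2r$ matrices $A,A'$,

$$\det A\cdot\det A'\le\Big(\frac{\operatorname{tr}(A\Omega A'\Omega^\top)}{2r}\Big)^{2r}.$$

If $A=\sum_iu_{x_i}u_{x_i}^\top$ and $A'=\sum_ju_{y_j}u_{y_j}^\top$, the trace equals $\sum_{i,j}d_{x_iy_j}^2$.

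**Proof:** Apply the arithmetic–geometric mean inequality to the squared singular values of $A^{1/2}\Omega(A')^{1/2}$. The last claim follows by expanding the trace. □

The lemma will be used in two ways. If a player's opponents are evenly matched *with each other*, they reveal little about that player. If two large groups are evenly matched against each other, their types must be in an unlikely configuration.

## 3 The nested division method

We first treat transitive games, where sorting is enough. For general $m$, Section 3.2 shows how to find groups whose games look fair, and Section 3.3 arranges these groups so that little is learned.

### 3.1 Transitive games

Let $m=0$. In the on-demand protocol, the *nearest-mean policy* chooses the opponent whose posterior mean skill is closest to the contestant's. In a league, it chooses the available pair with the closest posterior means.

**Theorem 3.1.** Let $m=0$ and $\varepsilon>0$. For $T$ sufficiently large and all $M\ge T\log T$, the nearest-mean policy satisfies $L\le(1+\varepsilon)J^{-1}M\log T$ in either protocol.

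**Proof:** Let $W$ be the range of the posterior means at a fixed time. By Jensen's inequality,

$$\mathbb EW^2\le4\,\mathbb E\max_x\mu_x^2\le C\log M .$$

On demand, the squared distance from a uniformly chosen mean to its nearest neighbour averages at most $2W^2/M$. In a league with $k$ available players, the closest means differ by at most $W/(k-1)$, and $\sum_{k\ge2}(k-1)^{-2}<\infty$. In both cases, $B\le CT\log M\le CM$. Now apply Proposition 2.1(ii) and (3). □

### 3.2 Groups that look fair

For the rest of Section 3, suppose that Assumption 2.2(a) holds. Sorting is no longer available. Moreover, the posterior mean of a low-rank matrix need not have low rank, so we work with its nuclear norm $\|\cdot\|_*$.

For a set $S$ of players, let $D_S=(d_{xy})_{x,y\in S}$, and let $\Theta_S$ be its mean under the current posterior. With expectations taken under that posterior, define

$$b(S)=\frac{\|\Theta_S\|_F^2}{|S|^2},\qquad v(S)=\frac{\mathbb E\|D_S\|_F^2}{|S|^2},\qquad\nu(S)=\frac{\|\Theta_S\|_*}{|S|}.$$

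Since $D_S$ has rank at most $2r$, convexity gives

$$b(S)\le\nu(S)^2\le2r\,v(S)\le C.\tag{5}$$

The next argument is a decrement argument in the spirit of Frieze & Kannan (1999) and Balla et al. (2025).

**Proposition 3.1.** For each $\eta\in(0,1)$, there is an integer $c=c(\eta,m)$ with the following property. For $T\ge3$ and any posterior, every nonempty $S$ has a subset $S'$ with

$$|S'|\ge T^{-c}|S|,\qquad b(S')\le\eta\,v(S')+C/T .$$

**Proof:** Put $\beta=\eta/(2r)$, and suppose that $b(S)>\eta v(S)$. By (5), the largest singular value $s$ of $\Theta_S$ satisfies

$$s\ge\|\Theta_S\|_F^2/\|\Theta_S\|_*>\beta\|\Theta_S\|_* .$$

The normal form of a real skew-symmetric matrix gives orthonormal vectors $e,f$ such that

$$\Theta_S=s(ef^\top-fe^\top)+\Theta',\qquad\|\Theta'\|_*=\|\Theta_S\|_*-2s .$$

Write $(e_x,f_x)=\rho_x(\cos\varphi_x,\sin\varphi_x)$ with $\rho_x\in\mathbb R$ and $\varphi_x\in[0,\pi)$. Then $\sum_x\rho_x^2=2$, and the first summand has entries $s\rho_x\rho_y\sin(\varphi_y-\varphi_x)$.

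Divide $[0,\pi)$ into nine equal intervals, and partition $S$ into classes $S_1,\dots,S_9$ according to $\varphi_x$. On $S_i\times S_i$, the first summand has rank at most two, so its nuclear norm is at most $\sqrt2\,s\sin(\pi/9)\sum_{x\in S_i}\rho_x^2$. These bounds add up to $2\sqrt2\,s\sin(\pi/9)\le s$.

The nuclear norms of the diagonal blocks of $\Theta'$ add up to at most $\|\Theta'\|_*$, by the pinching inequality (Bhatia, 1997). Summing over nonempty classes, we obtain

$$\sum_i|S_i|\,\nu(S_i)\le\|\Theta_S\|_*-s\le(1-\beta)|S|\,\nu(S).$$

Classes with fewer than $\beta|S|/18$ members contain at most $\beta|S|/2$ players in total. Some class therefore has

$$|S_i|\ge\frac{\beta}{18}|S|,\qquad\nu(S_i)\le\frac{1-\beta}{1-\beta/2}\,\nu(S)\le(1-\beta/2)\,\nu(S).$$

Replace $S$ by this class and repeat. Stop when $b\le\eta v$, or after $\ell=\lceil\beta^{-1}\log T\rceil$ steps. In the latter case, (5) gives $b\le Ce^{-\beta\ell}\le C/T$. The final set retains a fraction at least $(\beta/18)^\ell\ge T^{-c}$ of the players, for a suitable $c$. □

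### 3.3 The method and its cost

Fix $\eta\in(0,1)$ and an integer $K\ge1$. With $c$ as in Proposition 3.1, set

$$\delta_j^2=T^{-j/K},\qquad w_j=2T^{\,c+(c+1)(K-j)},\qquad j=0,\dots,K .$$

The *nested division method* keeps the players partitioned into divisions, each with a level in $\{0,\dots,K\}$. Initially, everyone belongs to one division at level 0. Each round proceeds as follows.

1. Find a division, at some level $j$, with at least $w_j$ members who have not yet played in the round. Apply Proposition 3.1 to those members, obtaining $S'$.
2. If $j<K$ and $v(S')\le\delta_{j+1}^2$, move $S'$ into a new division at level $j+1$. Otherwise, schedule a uniformly random pair of distinct members of $S'$, and call this a *regular* game. Return to step 1.
3. When no division qualifies in step 1, pair the remaining players arbitrarily. Call these games *residual*.

Note that $|S'|\ge2$, and that each player moves at most $K$ times, so the method is well defined. Divisions persist across rounds. The *founding set* of a division is its membership at creation.

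**Theorem 3.2.** Under Assumption 2.2(a), for every $\varepsilon>0$ there are $\eta$, $K$ and $\tau$, depending only on $\varepsilon,m,F,g$, with the following property. For $T$ sufficiently large and all even $M\ge T^\tau$, the nested division method satisfies

$$L\le(1+\varepsilon)\frac{m+1}{J}M\log T .$$

**Proof:** Let $\varepsilon\le1$, and take $C_\varepsilon\ge1$ from Proposition 2.1(ii). Choose $\eta=\varepsilon/(2C_\varepsilon)$, $K=\lceil1/\varepsilon\rceil$ and $\tau=(c+1)(K+1)+1$, so that $M\ge Tw_0$. In the rest of this proof, $C$ may depend on $\varepsilon$.

*Step 1: the anticipated cost is small.* Founding sets at level $j$ are disjoint and have at least $Tw_j$ members each. Hence at most $M/(Tw_j)$ divisions are ever created at that level. Each sends fewer than $w_j$ players to residual games in any round. If $\zeta_x$ counts the residual games of $x$, then

$$\sum_x\zeta_x\le(K+1)M.\tag{6}$$

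Now consider a regular game, before its pair is drawn. Its conditional expected contributions to $B$ and $L$ are $b(S')$ and $v(S')$, both multiplied by $|S'|/(|S'|-1)\le2$. Proposition 3.1 and (6) give $B\le\eta L+CM$. Proposition 2.1(ii) then yields

$$L\le(1+\varepsilon)^2\tfrac2J\,\mathcal I+CM.\tag{7}$$

In particular, $L\le CM\log T$ by (3). We will use this crude bound to improve (3).

*Step 2: players move up quickly.* Let $j_t(x)$ be the level of $x$ when it plays in round $t$, and put $Z_x=\sum_t\delta^2_{j_t(x)}$. Levels never decrease, so

$$\delta^2_{j_t(x)}\le Z_x/t.\tag{8}$$

A regular game at level $j<K$ has conditional expected cost at least $v(S')>T^{-1/K}\delta_j^2$. Games at level $K$ contribute at most $M$ to $\sum_xZ_x$, and residual games contribute at most $(K+1)M$. Thus

$$\mathbb E\sum_xZ_x\le2T^{1/K}L+CM\le CT^{1/K}M\log T.\tag{9}$$

*Step 3: opponents are evenly matched with each other.* For a founding set $S$, let $|D_S|=(D_S^\top D_S)^{1/2}$. Skew-symmetry gives $D_SD_S^\top=D_S^\top D_S$. The singular value decomposition and the Cauchy–Schwarz inequality then give

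$$d_{yz}^2\le|D_S|_{yy}\,|D_S|_{zz},\qquad y,z\in S .$$

Also, $\operatorname{tr}|D_S|\le\sqrt{2r}\,\|D_S\|_F$. Given the history when a level-$j$ division is founded, this trace has expectation at most $C|S|\delta_j$. For $j\ge1$ this follows from the rule in step 2 of the method, and for $j=0$ from boundedness.

Define $\omega_y=\sum\delta_j^{-1}|D_S|_{yy}$, summing over the founding sets $S$ that contain $y$, with $j$ the corresponding level. Each player belongs to at most $K+1$ founding sets, so

$$\mathbb E\sum_y\omega_y\le CM.\tag{10}$$

Fix $x$, and write $y_t$ for its opponent in round $t$. Suppose that $s\le t$ and that both games are regular. Divisions are nested, so $y_s$ and $y_t$ both lie in the founding set of the division where $x$ played in round $s$. By (8),

$$d_{y_sy_t}^2\le\delta^2_{j_s(x)}\,\omega_{y_s}\omega_{y_t}\le Z_x\,\frac{\omega_{y_s}}s\,\omega_{y_t}.$$

Put $X_x=\sum_s\omega_{y_s}/s$ and $Y_x=T^{-1}\sum_t\omega_{y_t}$. Bounding each term that involves a residual game by $C$, we obtain

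$$\sum_{s,t}d_{y_sy_t}^2\le2TZ_xX_xY_x+CT\zeta_x.\tag{11}$$

In each round, the map from players to opponents is a permutation. Hence (10) gives

$$\mathbb E\sum_xX_x\le CM\log T,\qquad\mathbb E\sum_xY_x\le CM.\tag{12}$$

*Step 4: little is learned.* Let $A_x=\mathrm{Id}+\sum_tu_{y_t}u_{y_t}^\top$. The vector $a_y$ is $\Omega u_y$ with one coordinate deleted. The matrix in (2) is therefore a principal submatrix of $\Omega A_x\Omega^\top\succeq\mathrm{Id}$. The corresponding Schur complement is at least one, so the determinant in (2) is at most $\det A_x$.

Apply Lemma 2.1 with $A=A'=A_x$. The trace equals $2r+2\sum_t|u_{y_t}|^2+\sum_{s,t}d^2_{y_sy_t}$, so (11) implies

$$\det A_x\le\big[CT(1+\zeta_x)(1+Z_x)(1+X_x)(1+Y_x)\big]^r .$$

Take logarithms and apply Jensen's inequality to each factor, averaging over both $x$ and the randomness. By (2), (6), (9) and (12),

$$\mathcal I\le\frac r2M\Big[\Big(1+\frac1K\Big)\log T+2\log\log T+C\Big].$$

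With (7), this gives $L\le(1+\varepsilon)^4rJ^{-1}M\log T$ for large $T$. Rescaling $\varepsilon$ completes the proof. □

## 4 Asymptotic lower bounds

We now show that every good policy must acquire a great deal of information. Section 4.1 proves that a typical player meets many distinct, evenly matched opponents. Sections 4.2–4.3 show that such configurations are unlikely under the prior. All $o(1)$ terms are for $T\to\infty$, uniformly in $M$ and the policy.

We use a standard consequence of the data-processing inequality. Let $\mathcal E$ be an event determined by $(\xi,H)$. Suppose that, for every fixed history, the set of $\xi$ for which $\mathcal E$ occurs has *prior* probability at most $Q<1$. Then

$$\mathcal I\ge P(\mathcal E)\log(1/Q)-\log2.\tag{13}$$

### 4.1 Distinct fair opponents

In both lower bounds below, there is nothing to prove unless

$$L\le(2m+2)J^{-1}M\log T,\tag{14}$$

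so we assume (14). Fix an integer $R$, and put

$$\Lambda=\lceil\log T\rceil,\qquad s_j=\Lambda^{6(j-1)}\Big\lfloor\frac{T}{2\Lambda^{6R}}\Big\rfloor,\qquad h=\Lambda s_1^{-1/2}=T^{-1/2+o(1)} .$$

For $j=1,\dots,R$, choose a deterministic round $t_j\in(s_j,2s_j]$ whose expected cost is at most $L/s_j$.

In a league, the *$j$th entry* of $x$ is its opponent in round $t_j$. On demand, it is the opponent in the first game of that round with $x$ as contestant. If there is no such game, the entry is empty. A nonempty $j$th entry $y$ is *good* if

$$\Lambda^{-2}s_j^{-1/2}<|d_{xy}|\le\Lambda s_j^{-1/2},\tag{15}$$

and *bad* otherwise.

**Proposition 4.1.** The good entries of any player $x$ are distinct players, each with $|d_{xy}|\le h$. For large $T$, the expected total number of bad entries is at most $CRM/\Lambda$.

**Proof:** The intervals in (15) are disjoint and contained in $[0,h]$, which proves the first claim.

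Fix $j$. By Markov's inequality and (14), the expected number of entries violating the upper bound is at most $2L/\Lambda^2\le CM/\Lambda$. By the end of round $t_j$, at most $4M/\Lambda$ players have played more than $\Lambda s_j$ games. For each $x$, Proposition 2.2(ii) shows that the probability of playing at most $\Lambda s_j$ games and violating the lower bound is at most $C\Lambda^{-3/2}$. Summing over $x$ and $j$ completes the proof. □

### 4.2 The optimal cost of a league

**Proposition 4.2.** Let $k>2r$, and let $x_1,\dots,x_k,y_1,\dots,y_k$ be fixed, distinct players. Under the prior,

$$P\big(|d_{x_iy_j}|\le h\text{ for all }i,j\big)\le C_k\,h^{2r(k-2r)} .$$

**Proof:** At the cost of a factor $C_k$, we may replace $g$ by $\gamma$. Let $A=\sum_iu_{x_i}u_{x_i}^\top$ and $A'=\sum_ju_{y_j}u_{y_j}^\top$. On the event in question, Lemma 2.1 gives $\det A\det A'\le C_kh^{4r}$.

Now $A$ is the Gram matrix of $2r$ vectors in $\mathbb R^k$. One of them is all ones, and the others are independent centred normal vectors. By Gram–Schmidt orthogonalization, $\det A$ is a constant times a product of independent chi-squared variables with $k-1,\dots,k-2r+1$ degrees of freedom. Consequently,

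$$\mathbb E(\det A)^{-(k-2r)/2}<\infty .$$

The matrix $A'$ is an independent copy of $A$. Markov's inequality, applied to $(\det A\det A')^{-(k-2r)/2}$, gives the result. □

We will also use the inequality of Finner (1992). If $f_1,f_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable enters at most $k'$ of the functions, then

$$\mathbb E\prod_if_i\le\prod_i\big(\mathbb Ef_i^{k'}\big)^{1/k'}.\tag{16}$$

The reduction below, from a regular graph to a complete bipartite graph, follows an idea of Kahn (2001) and Galvin & Tetali (2004). Lubetzky & Zhao (2015) use (16) for the same purpose.

**Theorem 4.1.** Let $\varepsilon>0$. For $T$ sufficiently large, every even $M$, and every league policy,

$$L\ge(1-\varepsilon)\frac{m+1}JM\log T .$$

**Proof:** Fix a large $R$. Let $\mathcal E$ be the event that some subset of the games in rounds $t_1,\dots,t_R$ forms a simple graph $\Gamma$ on the players such that:

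- at least $(1-1/R)M$ vertices have degree $R$;
- every edge $xy$ satisfies $|d_{xy}|\le h$.

In a league, no entry is empty, and goodness is symmetric between the two players of a game. Proposition 4.1 and Markov's inequality therefore give $P(\mathcal E)=1-o(1)$.

For a fixed history, there are at most $2^{RM}$ choices of $\Gamma$. Fix one with the required degrees, and note that its maximum degree is at most $R$. Put

$$k=\lceil R/2-R^{2/3}\rceil,\qquad k'=\lfloor R/2+R^{2/3}\rfloor .$$

Label the vertices *left* or *right* by independent fair coins. Let $V$ be the set of left vertices that have at least $k$ right neighbours, and none of whose right neighbours has more than $k'$ left neighbours. By Hoeffding's inequality, a vertex of degree $R$ belongs to $V$ with probability at least $\frac12-(R+1)e^{-2R^{1/3}}$. We may therefore fix a labelling for which

$$|V|\ge\Big(1-\frac1R\Big)\Big(\frac12-(R+1)e^{-2R^{1/3}}\Big)M .$$

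For each $x\in V$, choose a set $U(x)$ of exactly $k$ right neighbours. Each right vertex lies in at most $k'$ of these sets. Let $f_x$ be the prior probability, given the types in $U(x)$, that $|d_{xy}|\le h$ for all $y\in U(x)$.

The left types are independent of each other and of the right types. The prior probability that all edges of $\Gamma$ satisfy $|d_{xy}|\le h$ is thus at most

$$\mathbb E\prod_{x\in V}f_x\le\prod_{x\in V}\big(\mathbb Ef_x^{k}\big)^{1/k'}\le\big(C_kh^{2r(k-2r)}\big)^{|V|/k'} .$$

The first inequality uses (16) and $f_x^{k'}\le f_x^k$. The second holds because $\mathbb Ef_x^k$ is exactly the probability in Proposition 4.2.

As $R\to\infty$, the ratio $(k-2r)/k'$ tends to one, and our lower bound on $|V|/M$ tends to $1/2$. For $R$ large enough, a union bound over $\Gamma$ gives (13) with

$$\log(1/Q)\ge(1-\varepsilon/2)\,rM\log(1/h)-C_RM .$$

Since $\log(1/h)=(\frac12-o(1))\log T$, Proposition 2.1(i) completes the proof. □

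Theorems 3.2 and 4.1 together give our main result.

**Corollary 4.1.** Under Assumptions 2.1 and 2.2(a), for every $\varepsilon>0$ there are $\tau$ and $T_0$ such that, for all $T\ge T_0$ and all even $M\ge T^\tau$, the optimal league cost $L^*$ satisfies

$$1-\varepsilon\le\frac{J\,L^*}{(m+1)\,M\log T}\le1+\varepsilon .$$

### 4.3 Fair games versus accurate ratings

A game master may also want to predict games between arbitrary players. The best predictor is $\hat d_{xy}=\mathbb E[d_{xy}\mid H]$, and its error is

$$\mathrm{MSE}=\frac1{M^2}\sum_{x,y}\mathbb E\,(d_{xy}-\hat d_{xy})^2 .$$

**Theorem 4.2.** Let $\alpha\in[0,1]$ and $\varepsilon>0$. For $T$ sufficiently large and all $M\ge T$, any policy in either protocol with $\mathrm{MSE}\le T^{-\alpha}\log T$ satisfies

$$L\ge(1-\varepsilon)\frac{1+2m\alpha}JM\log T .$$

**Proof:** Fix a small $\beta>0$, and choose $R$ with $(1-\beta/2)^R\le\beta$. Independently of the games and types, select distinct reference players $z_1,\dots,z_{2m+1}$ uniformly at random. Let $S$ contain these players, and include every other player independently with probability $\beta$.

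Put $h'=\Lambda T^{-\alpha/2}$. Call $x\notin S$ *pinned* if both of the following hold:

(a) some entry $y$ of $x$ belongs to $S$ and satisfies $|d_{xy}|\le h$;

(b) $|d_{xz_i}-\hat d_{xz_i}|\le h'$ for every $i$.

The $R$ entries of a player are nonempty independently, each with probability at least $1/2$. By Proposition 4.1, the expected fraction of players failing (a) is at most $(1-\beta/2)^R+o(1)$. By Markov's inequality, the expected fraction failing (b) is at most $(2m+1)/\Lambda$. For large $T$, we can therefore fix $S$ and the reference players so that the expected fraction of players who are not pinned is at most $4\beta$.

Let $A$ be the matrix with rows $a_{z_i}$. It is nonsingular almost surely, and its law does not depend on $M$ or $T$. Let $\mathcal E$ be the event that $|\det A|\ge1/\Lambda$ and at least $(1-2\sqrt\beta)M$ players are pinned. For large $T$, Markov's inequality gives $P(\mathcal E)\ge1-3\sqrt\beta$.

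Now fix a history, and fix the types in $S$ with $|\det A|\ge1/\Lambda$. The entries of $A$ are bounded, so $\|A^{-1}\|\le C\Lambda$. Condition (b) then confines $\xi_x$ to a fixed ball of radius $C\Lambda h'$. For each $(p_x,q_x)$, condition (a) confines $\mu_x$ to at most $R$ intervals of length $2h$.

Under the prior, the players outside $S$ are thus pinned independently, each with probability at most

$$Q_0=CRh(\Lambda h')^{2m}=T^{-(1+2m\alpha)/2+o(1)} .$$

We may apply (13) with $Q=2^MQ_0^{(1-2\sqrt\beta)M}$. Taking $\beta$ small and using Proposition 2.1(i) gives the result. □

For $\alpha=0$, the condition on the MSE holds automatically when $T$ is large. Combining this case with Theorem 3.1 gives the optimal cost in the transitive model.

**Corollary 4.2.** Let $m=0$, $T\to\infty$ and $M\ge T\log T$. In either protocol, the optimal cost is $(1+o(1))J^{-1}M\log T$, and the nearest-mean policy attains it. In particular, consider $N=MT$ on-demand games with a common normal prior and performance noise variance $\lambda^2$. The optimal cost is

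$$(1+o(1))\,\pi\lambda^2M\log(N/M).$$

Taking $\alpha>1/2$ in Theorem 4.2 gives a conflict that is absent from this bound when $m=0$.

**Corollary 4.3.** Let $m\ge1$, $T\to\infty$ and $M\ge T$. League policies with $L\le(m+1+o(1))J^{-1}M\log T$ must have $\mathrm{MSE}\ge T^{-1/2-o(1)}$. Policies with $\mathrm{MSE}=O(1/T)$ must have $L\ge(2m+1-o(1))J^{-1}M\log T$.

## 5 Conclusion

In a large league with bounded i.i.d. types, the first-order cost of match-making per player is $J^{-1}\log T$ times half the rank of the game. It can be approached by scheduling, apart from a negligible number of games, only within groups whose games already look fair. When players differ in style, a policy that attains this cost must leave its ratings less accurate than the parametric rate.

Our results have several limitations. The policies use exact posteriors under a known prior, and we make no claim of computational efficiency. In particular, we do not establish optimality of the local time method or of moment-matched ratings. For $m\ge1$, the exponent $\tau$ in our proof is large, and we have only a lower bound in the on-demand protocol. We also do not show that the trade-off in Theorem 4.2 is attained for $\alpha>1/2$. Finding a practical rating system that attains (1) is a natural next step.

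## 6 Appendix: remaining proofs

**Proof of Proposition 2.1(ii):** Fix $n$, and write $d=d^n$, $\theta=\mathbb E^nd$ and $v=\operatorname{Var}^nd$. We first claim that

$$v\le C,\qquad\mathbb E^n(d-\theta)^4\le Cv.\tag{17}$$

Under Assumption 2.2(a), this holds because $d$ is bounded. Under Assumption 2.2(b), the posterior density is the normal prior times a log-concave function. We use three standard facts:

- Such a factor cannot increase the variance of a linear functional (Brascamp & Lieb, 1976).
- Linear images of log-concave laws are log-concave.
- The fourth central moment of a log-concave law on $\mathbb R$ is at most a universal constant times its squared variance (Borell, 1974).

Together, these give (17).

The main task is to control games with a large, unanticipated advantage, where $F$ is not nearly linear. Fix $\delta\in(0,1)$ and $\ell\ge1$. Round each type to a grid so fine that configurations in the support with the same rounded value $\tilde\xi$ have all advantages within $\delta/8$ of each other. This is possible because $d_{xy}$ is Lipschitz on the support. The entropy of $\tilde\xi$ is at most $C_\delta M$.

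Let $\tilde p^n=\mathbb E^n[F(d)\mid\tilde\xi]$. Then $\tilde p^n=F(\tilde d)$ with $|\tilde d-d|\le\delta/8$. Pinsker's inequality, applied to $\xi$ and to $\tilde\xi$, and the chain rule give

$$\mathcal I^n\ge2\operatorname{Var}^nF(d),\qquad\sum_n\mathbb E\operatorname{Var}^n\tilde p^n\le\tfrac12I(\tilde\xi;H)\le C_\delta M.\tag{18}$$

If $|\theta|>\delta$, then $v\le C\theta^2/\delta^2$ by (17). Suppose instead that $|\theta|\le\delta$, and let primes denote an independent draw from the posterior.

By Cantelli's inequality and (17), $P^n(d'\le\theta+\delta/2)\ge1/C_\delta$. On the event $\{d>\theta+\delta,\ d'\le\theta+\delta/2\}$, we have $\tilde d\ge\theta+7\delta/8$ and $\tilde d'\le\theta+5\delta/8$. Since $F'$ is bounded away from zero on $[-2,2]$, this gives $F(\tilde d)-F(\tilde d')\ge1/C_\delta$. The lower tail is symmetric, so

$$P^n(|d-\theta|>\delta)\le C_\delta\operatorname{Var}^n\tilde p^n .$$

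Splitting at $|d-\theta|=\ell$ and using (17), we find

$$\rho:=\mathbb E^n\big[(d-\theta)^21_{\{|d-\theta|>\delta\}}\big]\le\ell^2C_\delta\operatorname{Var}^n\tilde p^n+Cv/\ell^2 .$$

Let $\kappa_\delta=\min_{|z|\le2\delta}F'(z)$. If both $d$ and $d'$ are within $\delta$ of $\theta$, then $|d-d'|\le|F(d)-F(d')|/\kappa_\delta$. Otherwise, $(d-d')^2$ is at most four times the larger of $(d-\theta)^2$ and $(d'-\theta)^2$, and that larger value exceeds $\delta^2$. Hence

$$v=\tfrac12\mathbb E^n(d-d')^2\le\frac{\operatorname{Var}^nF(d)}{\kappa_\delta^2}+4\rho\le\frac{\mathcal I^n}{2\kappa_\delta^2}+\ell^2C_\delta\operatorname{Var}^n\tilde p^n+\frac{Cv}{\ell^2}.$$

As $\delta\to0$, we have $1/(2\kappa_\delta^2)\to2/J$. Choose $\delta$ small and $\ell$ large, and move the last term to the left side. For either range of $\theta$, we obtain

$$\mathbb E^nd^2=v+\theta^2\le(1+\varepsilon)\tfrac2J\,\mathcal I^n+C_\varepsilon\big(\theta^2+\operatorname{Var}^n\tilde p^n\big).$$

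Take expectations, sum over $n$, and apply (18). □

Finally, we verify Assumption 2.1 for the two standard links. For the logistic link, both the Fisher information and $-(\log F)''$ equal $F(1-F)\le1/4$.

For the probit link, $1+(\log\Phi)''$ is the variance of a standard normal variable truncated on one side, so $-1<(\log\Phi)''<0$. The square $[-|z|,|z|]^2$ lies in the disc of radius $\sqrt2|z|$, and comparing their standard normal measures gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Therefore

$$\frac{\phi(z)^2}{\Phi(z)(1-\Phi(z))}\le\frac2\pi,$$

with equality at zero. Rescaling the argument by $\sqrt2\lambda$ gives $J=1/(\pi\lambda^2)$.
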